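\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\mathrm{def}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{Sharp Rates of Uniform Convergence and Overfitting for\\ Wasserstein Barycenter Objectives in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein barycenters and medians summarize a population of probability measures by minimizing an average transport cost over $n$ sampled measures. Guarantees for this procedure either assume regularity or come from covering arguments whose exponent deteriorates with the dimension. We show that the deterioration is real in Euclidean space, and we determine its exact exponent. For measures on the unit ball of $\RR^d$ and the cost $W_p^p$, the worst-case uniform deviation between the empirical and the population objective is $n^{-\min\{1/2,\,p/d,\,2/d\}+o(1)}$, for every $d\ge1$ and $p\ge1$. In particular, the rate for the quadratic objective is $n^{-2/d+o(1)}$ when $d\ge4$. The dimension-dependent lower bound persists when the $n$ measures are selected and weighted with full knowledge of the population.

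The same rate governs overfitting. For $d\ge 3$, there are populations on which, with high probability, \emph{every} empirical Wasserstein median has excess risk $n^{-1/d-o(1)}$. For $d\ge4$, the corresponding rate for quadratic barycenters with a prescribed support is $n^{-2/d-o(1)}$. Both exponents are optimal. The proofs make optimal transport in $\RR^d$ decode a tensor product of Reed--Muller codes, with almost no wasted volume or mass.
\end{abstract}

\section{Introduction}

Many learning problems treat a whole distribution, such as an image, a document or the scores of a demographic group, as one data point. The standard average of such data is the Wasserstein barycenter \cite{AC11}. It is often computed on a prescribed support \cite{CD14}, and its robust counterpart is the Wasserstein median \cite{CCE24}. Each of these minimizes the mean transport cost to the observed measures. When the observed measures are a sample from a population, this is empirical risk minimization, and one would like to know how large the sample must be.

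The available answers are of two kinds. Covering arguments give exponents of order $1/d$ for measures on $\RR^d$ \cite{ALP20}. Dimension-free exponents are known under regularity assumptions on the transport maps \cite{LPRS23} or on the measures \cite{CDM24}. It is not evident that the covering arguments are tight. Even linear functions of a measure, such as its integrals against Lipschitz tests, have covering exponents that grow with $d$, although their averages converge at the rate $n^{-1/2}$. This leaves three questions.
\begin{enumerate}
\item[\textbf{Q1}] Without regularity assumptions, how fast does the empirical objective converge uniformly to the population objective in $\RR^d$?
\item[\textbf{Q2}] Can a carefully selected and weighted subset of the population avoid the dependence on $d$?
\item[\textbf{Q3}] Does slow uniform convergence harm the empirical minimizer itself?
\end{enumerate}

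We answer Q1 in every dimension and for every cost $W_p^p$: the rate is $n^{-\min\{1/2,\,p/d,\,2/d\}+o(1)}$. The upper bound uses standard tools, and our contribution is the lower bound. We know of no earlier lower bound for this Euclidean problem whose exponent depends on $d$. The lower bound also answers Q2 in the negative, and it determines the fat-shattering dimension of Wasserstein distances.

For Q3, we show that Wasserstein medians and fixed-support barycenters overfit at the same rate, however ties are broken. For exact minimizers with unrestricted support and $p>1$, we obtain only the upper bound.

\section{Preliminaries}

We first define the problem, and then recall the facts about flows and metric entropy that the proofs use.

\subsection{Notation}

Let $\BB$ be the closed Euclidean unit ball of $\RR^d$, and let $\PP(\Omega)$ be the set of Borel probability measures on $\Omega$. For $p\ge1$ put $\bar p=\min\{p,2\}$ and
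\[
T_p(\nu,\mu)=W_p^p(\nu,\mu)=\min_{X\sim\nu,\ Y\sim\mu}\Exp|X-Y|^p .
\]
A \emph{population} is a probability measure $P$ on $\PP(\BB)$. Given independent draws $\mu^{(1)},\dots,\mu^{(n)}$ from $P$, the population and empirical objectives are
\[
F(\nu)=\Exp_{\mu\sim P}T_p(\nu,\mu),\qquad F_n(\nu)=\frac1n\sum_{j=1}^nT_p(\nu,\mu^{(j)}).
\]
A minimizer over $\PP(\BB)$ is a \emph{median} if $p=1$ and a \emph{barycenter} if $p=2$. A minimizer over $\PP(V)$, for a given finite set $V$, is a \emph{fixed-support barycenter}.

\begin{definition}[Worst-case uniform deviation]
$U_{d,p}(n)=\sup_P\Exp\sup_{\nu\in\PP(\BB)}|F_n(\nu)-F(\nu)|$.
\end{definition}

\begin{definition}[Fat-shattering dimension]
$\mathrm{fat}_{d,p}(\eps)$ is the largest $M$ for which there are $\mu_1,\dots,\mu_M\in\PP(\BB)$ and reals $r_1,\dots,r_M$ with the following property. For each $\sigma\in\{0,1\}^M$, some $\nu\in\PP(\BB)$ satisfies $(2\sigma_i-1)(T_p(\nu,\mu_i)-r_i)\ge\eps$ for all $i$.
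\end{definition}

Throughout, $d$ and $p$ are fixed.

\subsection{Flows}

Consider a finite directed graph with arc capacities $\kappa\ge0$, supplies $b^+\ge0$ and demands $b^-\ge0$, where total supply equals total demand. It is \emph{feasible} if there is a flow within the capacities whose outflow minus inflow is $b^+-b^-$ at every node. The \emph{deficit} of a node set $K$ is
\[
\df(K)=b^-(K)-b^+(K)-\kappa(K^c\to K).
\]
By Gale's theorem \cite{Gale57}, the graph is feasible if and only if no set has positive deficit.

\subsection{Metric Entropy}

The \emph{entropy} of a function class at scale $\eps$ is the logarithm of its $\eps$-covering number in the supremum norm.

\begin{lemma}[Bronshtein \cite{Bro76}]\label{lem:bron}
For $0<\eps\le\Lambda$, the convex functions on $[-1,1]^d$ that are $\Lambda$-Lipschitz and bounded in absolute value by $\Lambda$ have entropy at most $C_d(\Lambda/\eps)^{d/2}$.
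\end{lemma}

\begin{lemma}[Chaining; see \cite{vLB04}]\label{lem:chain}
Suppose that a uniformly bounded class has entropy $O(\eps^{-a})$ for some $a>2$. Then the expected uniform deviation of its means on $n$ independent samples is $O(n^{-1/a})$, uniformly over the sampling distribution.
\end{lemma}

\section{The Rate of Uniform Convergence}

A lower bound beyond $n^{-1/2}$ has to use the nonlinearity of $\nu\mapsto T_p(\nu,\mu)$. We begin with a small instance of the nonlinearity that we need.

\paragraph{A Simple Example}
Ignore the normalization to the unit ball. For bits $\xi,\xi'$, let $\nu$ be uniform on the points $(0,\xi)$ and $(1,\xi')$ of the plane. Let $\mu$ be uniform on $(\frac12,0)$ and $(\frac12,1)$. If the bits differ, each atom of $\mu$ is served from distance $\frac12$. If they agree, one atom must be served from distance $\sqrt5/2$. Hence
\[
T_2(\nu,\mu)=\tfrac34-\tfrac12(\xi\oplus\xi').
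\]
A transport cost can therefore compute a parity of bits stored in $\nu$. We will store a codeword in $\nu$, and let $\mu$ specify which message bit to decode.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $p\ge1$, as $n\to\infty$,
\[
U_{d,p}(n)=n^{-\min\{1/2,\ \bar p/d\}+o(1)}.
\]
\end{theorem}

The lower bound rests on the following statement, which we prove in Sections~\ref{sec:flows} and~\ref{sec:geometry}.

\begin{theorem}\label{thm:shatter}
Let $d\ge3$, $p\ge1$ and $\eta>0$, and put $\gamma=n^{-\bar p/d-\eta}$. For all large $n$ there are $M\ge2n$, finitely supported measures $\mu_1,\dots,\mu_M$ and $(\nu_\sigma)_{\sigma\in\{0,1\}^M}$ on $\BB$, and reals $r_i,\tau_\sigma$ such that
\[
T_p(\nu_\sigma,\mu_i)-r_i-\tau_\sigma\ \begin{cases}=0&\text{if }\sigma_i=0,\\ \ge\gamma&\text{if }\sigma_i=1.\end{cases}
\]
If $p\le2$, then $\tau_\sigma=0$ for all $\sigma$.
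\end{theorem}

\paragraph{Remark}
When $d\ge2\bar p$, describing a measure well enough to know all its transport costs within $\eps$ takes $\eps^{-d/\bar p+o(1)}$ bits. Theorem~\ref{thm:shatter} says that essentially this many bits can be stored in a measure and read back \emph{one at a time}, each by a single transport cost. It has two further consequences.

\begin{corollary}[Reweighting does not help]\label{cor:weights}
Let $P$ be uniform on the measures $\mu_i$ of Theorem~\ref{thm:shatter}. For all real weights $w_i$ that sum to one and have at most $n$ nonzero entries,
\[
\sup_{\nu\in\PP(\BB)}\Big|F(\nu)-\sum_iw_iT_p(\nu,\mu_i)\Big|\ge\gamma/4 .
\]
If $p\le2$, the weights need not sum to one.
\end{corollary}

\begin{corollary}\label{cor:fat}
If $1\le p\le2$ and $d\ge\max\{3,2p\}$, then $\mathrm{fat}_{d,p}(\eps)=\eps^{-d/p+o(1)}$ as $\eps\to0$.
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:main} and the Corollaries}

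We first bound the entropy of the transport costs. The treatment of the potentials follows work on empirical optimal transport \cite{CRLVP20,HSM24,MNW24}.

\begin{lemma}\label{lem:entropy}
For every $a>\max\{2,d/\bar p\}$, the class $\{T_p(\nu,\cdot):\nu\in\PP(\BB)\}$ has entropy $O(\eps^{-a})$.
\end{lemma}

\begin{proof}
Let $\HH$ consist of the functions $\varphi(x)=\inf_{y\in\BB}\{|x-y|^p-\psi(y)\}$ with $\psi$ bounded and $\varphi(0)=0$. They are uniformly bounded and uniformly Lipschitz on $[-1,1]^d$. By Kantorovich duality,
\begin{equation}\label{eq:dual}
\sup_\mu|T_p(\nu,\mu)-T_p(\nu',\mu)|\le\sup_{\varphi\in\HH}\Big|\int\varphi\,d(\nu-\nu')\Big|.
\end{equation}

The class $\HH$ has entropy $O(\eps^{-d/\bar p})$. For $p\ge2$ this follows from Lemma~\ref{lem:bron}, because $C|x|^2-\varphi(x)$ is convex on the cube for a constant $C$. For $p<2$, put $t=\eps^{1/p}$ and replace the cost by $(|x-y|^2+t^2)^{p/2}$. This changes $\varphi$ by at most $\eps$. The new cost has bounded gradient and Hessian at most $pt^{p-2}I$. Lemma~\ref{lem:bron} with $\Lambda=O(t^{p-2})$ then gives entropy $O(t^{-d})$.

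Choose $a'$ with $\max\{2,d/\bar p\}<a'<a$. By Lemma~\ref{lem:chain}, every $\nu$ has an empirical measure $\nu'$ on $O(\eps^{-a'})$ points for which the right side of \eqref{eq:dual} is at most $\eps$. Rounding these points to an $\eps$-net costs a further $O(\eps)$. The logarithm of the number of rounded measures is $O(\eps^{-a'}\log(2/\eps))=O(\eps^{-a})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Write $H(\nu)=\sum_i(1/M-w_i)T_p(\nu,\mu_i)$, and let $\sigma_i=1$ exactly when $w_i=0$. At least half of the entries of $\sigma$ equal one, so
\[
H(\nu_\sigma)-H(\nu_0)\ge\gamma/2+(\tau_\sigma-\tau_0)\Big(1-\sum_iw_i\Big)=\gamma/2.
\]
Hence $|H|\ge\gamma/4$ at one of these two measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Lemmas~\ref{lem:chain} and~\ref{lem:entropy}. For a lower bound of order $n^{-1/2}$, let $P$ be uniform on $\{\delta_0,\delta_y\}$ with $|y|=1$, and evaluate at $\nu=\delta_0$. If $\bar p/d<1/2$, then $d\ge3$, and Corollary~\ref{cor:weights} applies to the empirical weights of every sample.
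\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fat}]
Theorem~\ref{thm:shatter} gives $\mathrm{fat}_{d,p}(\gamma/2)\ge2n$ for every $\eta>0$ and all large $n$. Conversely, shattering $M$ measures at scale $\eps$ produces $2^M$ functions that are pairwise $2\eps$ apart. Lemma~\ref{lem:entropy} bounds their number.
\end{proof}

\section{Decoding with Flow Networks}\label{sec:flows}

In this section we express the decoding of one message bit as a flow problem. A local decoder that joined distant symbols directly would need about one long wire per symbol, and so many wires would force the spacing in $\RR^d$ well below $n^{-1/d}$. We therefore decode along a tree. Few wires leave each subtree, and they carry a flow comparable to the size of the subtree, up to a small loss per level.

\subsection{Tree Networks}

Fix $d\ge3$ and integers $h\ge2$ and $m\ge5$, with $m$ a multiple of $d$. Let $q$ be a large prime, and put
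\[
L=q^m,\qquad N=qL^h .
\]
From now on, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,p,m,h$, but not on $q$.

Consider the complete $L$-ary tree whose level $k$ is $(\FF_q^m)^{h-k}$, for $0\le k\le h$. The children of $\omega$ are the tuples $(a,\omega)$ with $a\in\FF_q^m$. The elements of level $0$ are \emph{leaves}, and the others are \emph{modules}.

Each leaf $\ell$ has $q$ \emph{registers}, one of which is its \emph{main register} $R_\ell$. The other registers matter only in Section~\ref{sec:overfit}. Each register $R$ has one \emph{switch} $(R,c)$ for every $c\in\FF_q$. Thus there are $N$ registers and $qN$ switches. Every module has a fixed set of \emph{nodes}:
\begin{itemize}
\item $q^5+1$ output nodes and $3Lq^2$ private nodes;
\item at levels $k\ge2$, input nodes, which are the output nodes of its children;
\item at level $1$, one input node for each of the $Lq^2$ switches below it, and one \emph{drain}.
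\end{itemize}
A module has at most $3Lq^5$ nodes. Fix a prime $B$ with $3Lq^5\le B\le6Lq^5$, so that $B\lesssim L^2$.

\begin{definition}[Tree network]
A \emph{tree network} consists of arcs and demands on these nodes. Each arc belongs to a module and joins two of its nodes. There are no parallel arcs, and no arc touches a drain. An arc of a level-$k$ module has capacity at most $qL^k$. Each drain has demand $Lq(q-1)$, and the other demands sum to $N$.
\end{definition}

The supplies are given by a \emph{setting} $\pi$, which assigns a number in $[0,1]$ to each switch. The switch $(R,c)$ supplies $\pi(R,c)$ to its input node and $1-\pi(R,c)$ to the drain of its module. Total supply and total demand both equal $qN$. A register $R$ \emph{holds} the value $c$ if $\pi(R,c)=1$ and $\pi(R,c')=0$ for all $c'\ne c$.

\subsection{The Decoder}

Let $A=\{0,\dots,\lfloor(q-2)/m\rfloor\}\subset\FF_q$. The \emph{message leaves} form the set $I=(A^m)^h$, of size $M\asymp L^h$. For $\sigma\in\{0,1\}^I$, let $f_\sigma$ be the polynomial over $\FF_q$ in $mh$ variables that has degree less than $|A|$ in each variable and equals $\sigma$ on $I$. A setting \emph{encodes} $\sigma$ if every register holds a value and each $R_\ell$ holds $f_\sigma(\ell)$.

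\begin{lemma}\label{lem:decoder}
For each $i\in I$ there is a tree network $\DD_i$ with the following properties.
\begin{enumerate}
\item[(a)] If $\pi$ encodes $\sigma$ and $\sigma_i=0$, then $\DD_i$ is feasible.
\item[(b)] If $\pi$ encodes $\sigma$ and $\sigma_i=1$, then some set has deficit at least $L^h/q^{2h}$.
\item[(c)] Every setting for which $\DD_i$ is feasible has $\pi(R_i,c)=0$ for all $c\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $i=(i_1,\dots,i_h)$. For $\omega$ at level $k$, put $\val(\omega)=f_\sigma(i_1,\dots,i_k,\omega)$. The value of a leaf is the content of its main register, and the value of the root is $\sigma_i$.

Choose one nonzero vector $v$ on each of the $(L-1)/(q-1)$ lines through the origin of $\FF_q^m$. The points $i_k+tv$, for these $v$ and $1\le t\le q-1$, enumerate $\FF_q^m\setminus\{i_k\}$. The polynomial $f_\sigma$ has degree at most $q-2$ in each block of $m$ variables, and a univariate polynomial of such degree sums to zero over $\FF_q$. Hence, for every level-$k$ module $\omega$ and every $v$,
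\begin{equation}\label{eq:line}
\val(\omega)=-\sum_{t=1}^{q-1}\xi_t,\qquad\text{where }\xi_t=\val(i_k+tv,\omega).
\end{equation}

\emph{The network.} Put $\theta_0=1$ and $\theta_k=\theta_{k-1}(L-1)/(q(q-1))$, so that $(L/q^2)^k\le\theta_k\le L^k$. Name $q$ of the outputs of each module $O(\omega,c)$, $c\in\FF_q$. For a leaf $\ell$, let $O(\ell,c)$ be the input node of the switch $(R_\ell,c)$.

In a level-$k$ module $\omega$ we use the following private nodes, for each $v$ and all $s,c\in\FF_q$.
\begin{itemize}
\item \emph{Junctions} $J(v,t,s)$ for $0\le t\le q-2$. Each has demand $\theta_{k-1}/q$, except that $J(v,0,0)$ has none. We also write $J(v,q-1,s)$ for the output $O(\omega,s)$.
\item \emph{Relays} $Y(v,t,s,c)$ for $1\le t\le q-1$. Such a relay has an arc from $O((i_k+tv,\omega),c)$, a backward arc to $J(v,t-1,s)$, and a forward arc to $J(v,t,s-c)$. All three have capacity $\theta_{k-1}/q$.
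\end{itemize}
One more private node, the \emph{dump}, has demand $\theta_{k-1}$ and an arc of that capacity from each $O((i_k,\omega),c)$. At level $1$, the dump also has unit arcs from the input nodes of all non-main registers, and its demand is increased by $L(q-1)$. We delete the arcs from $O(i,c)$ to the dump for $c\ne0$. Finally, $O(\mathrm{root},0)$ has demand $\theta_h$. None of this depends on $\sigma$.

\emph{Proof of (a).} Fix $\omega$ and $v$. Each $s_0\in\FF_q$ defines a \emph{chain}: with $s_t=s_{t-1}-\xi_t$, it consists of the nodes $J(v,t,s_t)$ and $Y(v,t,s_{t-1},\xi_t)$. The $q$ chains are disjoint and cover the junctions of $v$. By \eqref{eq:line}, the \emph{zero chain}, which has $s_0=0$, ends at $O(\omega,\val(\omega))$.

Suppose inductively that each child $\omega'$ delivers $\theta_{k-1}$ units at $O(\omega',\val(\omega'))$. The child $(i_k,\omega)$ sends its flow to the dump, as do the non-main registers at level $1$. Every other child splits its flow equally among the $q$ adjacent relays. Relays on the zero chain send their flow forward, and relays on other chains send it backward. This meets all the private demands and delivers $\theta_k$ units at $O(\omega,\val(\omega))$. If $\sigma_i=0$, no deleted arc is used and the root demand is met. Taking $\sigma=0$ also shows that the non-drain demands sum to $N$, so $\DD_i$ is a tree network.

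\emph{Proof of (b).} Let $K$ contain all nodes except the drains, the dumps, the input nodes with positive supply, the nodes $O(\omega,\val(\omega))$, and the nodes of the zero chains. Then $K$ has no supply. The only arcs entering $K$ lead to the relays of the nonzero chains. For each $\omega$ and $v$ there are $(q-1)^2$ such arcs, of capacity $\theta_{k-1}/q$ each. There are also $(q-1)^2$ junctions on those chains, of demand $\theta_{k-1}/q$ each. These contributions cancel. Since $\sigma_i=1$, the set $K$ contains $O(\mathrm{root},0)$, and so $\df(K)=\theta_h$.

\emph{Proof of (c).} For $c\ne0$, the node $O(i,c)$ has no arcs and no demand.
\end{proof}

\section{From Networks to Euclidean Transport}\label{sec:geometry}

We now draw all tree networks in one geometric graph. The atoms of $\nu$ will be its vertices, and the atoms of $\mu$ will be its vertices and edge midpoints. An \emph{item} $e$ is an edge or a single vertex, viewed as a set of two vertices or one. We write $z_e$ for its midpoint and $\rho_e$ for half of its length.

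\subsection{A Layout with Empty Balls}

Put $\lambda=2L^{1/d}+1$, an odd integer smaller than $B$, and put $g=1/(4\lambda^2)$.

\begin{lemma}\label{lem:layout}
There is a graph $G=(V,E)$, with $V$ in a cube of side $B\lambda^h$ in $\RR^d$, that has the following properties. Each vertex and edge is assigned to a module, with $O((\lambda B)^d)$ of them per module.
\begin{enumerate}
\item[(a)] The nodes $u$ have pairwise disjoint connected vertex sets $\Gamma(u)$. The edges within $\Gamma(u)$ are assigned to modules that contain $u$.
\item[(b)] Each module has a \emph{connector} for every ordered pair $(u,u')$ of distinct non-drain nodes in it. This is a path from $\Gamma(u)$ to $\Gamma(u')$ made of edges of that module. Connectors are vertex-disjoint, and their interior vertices lie in none of the sets $\Gamma$.
\item[(c)] Each switch has two \emph{ends}, which are vertices of degree one at distance $g$. The \emph{on end} lies in the set $\Gamma$ of its input node, and the \emph{off end} in that of its drain. All other pairs of vertices are more than $g$ apart.
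\item[(d)] For every item $e$ and every $x\in V\setminus e$, we have $|x-z_e|-\rho_e\ge g\max\{1,2\rho_e\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Boxes and pixels.} A level-$k$ module occupies a cubical \emph{box} of side $B\lambda^k$. Divide it into equal \emph{blocks} indexed by $\{0,\dots,\lambda-1\}^d$. The $L$ blocks whose indices are all odd are the boxes of the children; at level $1$ they stay empty. The remaining blocks form the \emph{corridor}. It contains every boundary block and is connected through shared faces.

Divide each corridor block into $B^d$ \emph{pixels} of side $w_k=\lambda^{k-1}$. Within the box, pixels have coordinates in $\{0,\dots,\lambda B-1\}^d$. Their centers are the vertices of the module. Join two centers when their pixels belong to this module and share a face.

\emph{Colors.} For $0\le j<B$, a pixel has color $j$ if at least $d-1$ of its coordinates equal $j$ modulo $B$. Since $d\ge3$, it has at most one color. In each corridor block, color $j$ consists of $d$ axis-parallel lines through $(j,\dots,j)$, and these lines continue into the adjacent corridor blocks. Hence each color class of a module is connected.

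Consider a child of a module of level $k\ge2$, and the block directly above it in the last coordinate. The pixel at position $(j,\dots,j,0)$ in that block has color $j$. Its center lies directly above the center of the child's pixel $(j^*,\dots,j^*,\lambda B-1)$, where $j^*=\lambda j+(\lambda-1)/2$. The latter pixel has color $j^*\bmod B$. The map $j\mapsto j^*\bmod B$ is a bijection, because $B$ is a prime larger than $\lambda$.

Working down from the root, give the nodes of each module distinct colors, so that an input node of color $j$ has color $j^*\bmod B$ as an output of the child. For each such node, join the two centers just described by a \emph{link} edge, assigned to the parent. Let $\Gamma(u)$ be the union of the one or two color classes of $u$. This gives (a).

\emph{Connectors and switches.} In the block of index $(0,\dots,0)$, join color $j$ to color $j'$ as follows. Start at $(j',j,\dots,j)$. Move coordinates $2,\dots,d-1$ in turn from $j$ to $j'$ by unit steps, ending at $(j',\dots,j',j)$. Every point of this path has first coordinate $j'$ and last coordinate $j$. So different ordered pairs give disjoint paths, and only the endpoints of a path are colored. This gives (b).

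For each switch, take the path of this form from its input node to its drain. Remove an open segment of length $g$ from the middle of one of its edges. This leaves two \emph{half-edges}, whose new endpoints are the ends of the switch. Add the two parts of the path to the respective sets $\Gamma$. Properties (a) and (b) are preserved, and (c) holds. Property (c) implies (d) for single vertices.

\emph{Proof of (d) for edges.} For $2\le k\le h$, the root box is tiled by the pixels of level at least $k$ and the boxes of level $k-1$. Each vertex is at distance at least $w_{k-1}/2$ from the boundary of its tile. Therefore
\begin{equation}\label{eq:tile}
\text{a vertex outside a tile is at distance at least $w_{k-1}/2$ from that tile.}
\end{equation}
Call the closed ball of radius $\rho_e$ about $z_e$ the ball of $e$. There are three cases.

First, let $e$ join two pixels of level $k\ge2$. Its ball lies in their union. By \eqref{eq:tile}, $|x-z_e|-\rho_e\ge w_k/(2\lambda)$, which suffices.

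Second, let $e=\{a,b\}$ be a link, with $a$ at level $k$ and $b$ in the child box. Write $w=w_k$ and $w'=w/\lambda$, so that $\rho_e=(w+w')/4\le w/2$. The ball lies in the union of the pixel of $a$ and the child box. Thus \eqref{eq:tile} handles every $x$ outside the child box. If $x$ is inside it, then $x$ is no higher than $b$, and $|x-b|\ge w'/2$. Hence
\[
|x-z_e|^2-\rho_e^2=|x-b|^2+\langle b-a,x-b\rangle\ge w'^2/4 .
\]
It follows that $|x-z_e|-\rho_e\ge(w'^2/4)/(2\rho_e+w'/2)\ge w'^2/(4w)=gw$.

Third, let $e$ be an edge of a level-$1$ box. Its ball lies in the box, so \eqref{eq:tile} handles vertices outside the box. Inside the box, identify the pixel centers with points of $\mathbb{Z}^d$. Each switch end is within $g/2$ of the midpoint of a lattice edge. If $e$ is a full edge, then $\rho_e=1/2$ and $|x-z_e|\ge1/\sqrt2-g/2$. If $e$ is a half-edge, then the opposite end of its switch has $|x-z_e|-\rho_e=g$. Every other $x$ has $|x-z_e|\ge1/2-g/2$, while $\rho_e<1/4$. Since $g<1/10$, these bounds give (d).
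\end{proof}

\subsection{Flows as Couplings}

The next step is the classical reduction of a capacitated flow problem to a transportation problem \cite{AMO93}. We arrange it so that one marginal depends only on the setting and the other only on the network.

Give each edge of a level-$k$ module the weight $C_k=3BqL^{k+1}$, and let $\beta(x)$ be the total weight of the edges at $x$. For a setting $\pi$, let $b^+$ place $\pi(R,c)$ at the on end of the switch $(R,c)$ and $1-\pi(R,c)$ at its off end. Define
\[
\nu_\pi=(\beta+b^+)/Z,\qquad Z=\beta(V)+qN .
\]
There are $L^{h-k}$ modules at level $k$, and $(\lambda B)^d\lesssim L^{2d+1}$. Therefore
\begin{equation}\label{eq:size}
Z\lesssim L^{h+2d+5},\qquad |V|\lesssim L^{h+2d}.
\end{equation}

\begin{lemma}\label{lem:coupling}
For each tree network $\NN$ there is a probability measure $\bar\mu_\NN$ on items such that the following hold for every setting $\pi$.
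\begin{enumerate}
\item[(a)] If $\NN$ is feasible, some coupling $(x,e)$ of $\nu_\pi$ and $\bar\mu_\NN$ has $x\in e$ almost surely.
\item[(b)] For every node set $K$, every such coupling has $\Pr(x\notin e)\ge\df(K)/Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first copy $\NN$ into $G$. An edge within a set $\Gamma(u)$ receives its weight as capacity in both directions. The edges of the connector of an arc receive the capacity of that arc, in its direction. All other capacities are zero. The demand of $u$ is placed at a pixel center in $\Gamma(u)$. Write $\kappa$ and $b^-$ for the resulting capacities and demands, and $\kappa_{\rm in}(x)\le\beta(x)$ for the total capacity entering $x$. Set
\[
Z\bar\mu_\NN(\{a,b\})=\kappa(a,b)+\kappa(b,a),\qquad
Z\bar\mu_\NN(\{x\})=b^-(x)+\beta(x)-\kappa_{\rm in}(x).
\]
The right sides are nonnegative and sum to $Z$.

(a) Send the flow of each arc along its connector, and route within each $\Gamma(u)$ along a spanning tree. If $u$ belongs to a level-$k$ module, its inflow and supply total at most $2BqL^{k+1}+Lq^2\le C_k$. So we obtain a feasible flow $f$ in $G$. For each ordered pair $(a,b)$ of adjacent vertices, give the item $\{a,b\}$ mass $f(a,b)$ from $a$ and mass $\kappa(a,b)-f(a,b)$ from $b$. Give the item $\{x\}$ all its mass from $x$. By flow conservation, $x$ gives $\beta(x)+b^+(x)$ in total. Divide by $Z$.

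(b) Let $K'$ consist of the sets $\Gamma(u)$ for $u\in K$, together with the interiors of the connectors that start in them. It has the same deficit in $G$ as $K$ has in $\NN$. The items contained in $K'$ have mass $(b^-(K')+\beta(K')-\kappa(K'^c\to K'))/Z$. This exceeds $\nu_\pi(K')$ by $\df(K)/Z$.
\end{proof}

\subsection{Couplings as Transport Costs}

Center the root box at the origin and let $D=\sqrt dB\lambda^h$.

\begin{lemma}\label{lem:cost}
After rescaling $V$ into $\BB$, there are points $y_e\in\BB$, functions $\varphi$ on $V$ and $\psi$ on items, and a number $\Delta\gtrsim g^5/D^{\bar p}$ such that
\[
|x-y_e|^p-\varphi(x)-\psi(e)\ \begin{cases}=0&\text{if }x\in e,\\ \ge\Delta&\text{if }x\in V\setminus e.\end{cases}
\]
For $p\le2$, the scale factor is $1/D$ and $\Delta=(g/D)^p$. In the rescaled coordinates, $y_e=z_e$, $\varphi=0$ and $\psi(e)=\rho_e^p$.
\end{lemma}

\begin{proof}
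For $p\le2$, use Lemma~\ref{lem:layout}(d) and the inequality $(s+t)^p\ge s^p+t^p$.

For $p>2$, rescale by $\delta/D$, where $\delta$ is a sufficiently small constant multiple of $g$. Then $V$ lies within $\delta$ of the origin. For $x\notin e$, Lemma~\ref{lem:layout}(d) gives $|x-z_e|\ge(1+2g)\rho_e$, and so
\begin{equation}\label{eq:relative}
|x-z_e|^2-\rho_e^2\ge g|x-z_e|^2,\qquad |x-z_e|\ge g\delta/D .
\end{equation}
Fix $y_0$ with $|y_0|=1/2$, and let $\chi_y(x)=|x-y|^p-|x-y_0|^p$. This function is smooth near $(x,y)=(0,y_0)$. Its mixed Hessian $Q$ at that point is invertible, because the Hessian of $|\cdot|^p$ is positive definite away from the origin. For $e=\{a,b\}$, possibly with $a=b$, put
\[
H(y)=\int_0^1\nabla\chi_y(a+t(b-a))\,dt .
\]
Then $H(y_0)=0$. For small $\delta$, the map $y\mapsto y-Q^{-1}(H(y)+2z_e)$ is a $\frac12$-contraction of the ball of radius $4\|Q^{-1}\|\delta$ about $y_0$ into itself. Let $y_e$ be its fixed point.

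The function $\Theta(x)=\chi_{y_e}(x)+2\langle z_e,x\rangle$ has mean gradient zero on $[a,b]$, so $\Theta(a)=\Theta(b)$. Its Hessian has norm $O(\delta)$ near the origin. For $x\notin e$, the triangle $abx$ has diameter at most $2|x-z_e|$. Hence, for small enough $\delta/g$,
\[
|\Theta(x)-\Theta(a)|\le O(\delta)|x-z_e|^2\le\tfrac g2|x-z_e|^2 .
\]
Take $\varphi(x)=|x-y_0|^p-|x|^2$ and $\psi(e)=\rho_e^2-|z_e|^2+\Theta(a)$. Then
\[
|x-y_e|^p-\varphi(x)-\psi(e)=|x-z_e|^2-\rho_e^2+\Theta(x)-\Theta(a).
\]
This vanishes for $x\in e$. By \eqref{eq:relative}, it is at least $g^3\delta^2/(2D^2)$ for $x\notin e$.
\end{proof}

Let $\mu_\NN$ be the image of $\bar\mu_\NN$ under $e\mapsto y_e$. Put $r_\NN=\int\psi\,d\bar\mu_\NN$ and $\zeta=\Delta/Z$. Every coupling with $\mu_\NN$ lifts to a coupling with $\bar\mu_\NN$. So Lemmas~\ref{lem:coupling} and~\ref{lem:cost} give
\begin{equation}\label{eq:transport}
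T_p(\nu_\pi,\mu_\NN)-r_\NN-\int\varphi\,d\nu_\pi\ \begin{cases}=0&\text{if $\NN$ is feasible for $\pi$},\\ \ge\zeta\,\df(K)&\text{for every node set }K.\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
Choose $h$ and $m$ with $(2d+14)/h+2/m\le\eta/2$. By Bertrand's postulate, for all large $n$ there is a prime $q$ with $M\ge2n$ and $L^h\asymp n$. Let $\mu_i=\mu_{\DD_i}$ and $r_i=r_{\DD_i}$. Let $\nu_\sigma=\nu_\pi$ for a setting $\pi$ that encodes $\sigma$, and let $\tau_\sigma=\int\varphi\,d\nu_\sigma$. By Lemma~\ref{lem:decoder} and \eqref{eq:transport}, the conclusion holds with the gap $\gamma_0=\zeta L^h/q^{2h}$.

We have $g\gtrsim1/L$ and $D\lesssim L^{2+h/d}$, so $\Delta\gtrsim L^{-9-\bar ph/d}$. Together with \eqref{eq:size}, this gives
\begin{equation}\label{eq:gap}
\gamma_0\gtrsim L^{-\bar ph/d-2d-14}q^{-2h}=(L^h)^{-\bar p/d-(2d+14)/h-2/m}\gtrsim n^{-\bar p/d-\eta/2}.
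\end{equation}
Thus $\gamma_0\ge\gamma$ for large $n$.
\end{proof}

\section{Every Empirical Minimizer Overfits}\label{sec:overfit}

A large uniform deviation need not affect the minimizer. We now show that it does for medians and for fixed-support barycenters.

\begin{theorem}\label{thm:erm}
Let $d\ge3$, $1\le p\le2$ and $\eta>0$. For all large $n$ there are a population $P$ and a set $V\subset\BB$ with $|V|\le n^{1+\eta}$ such that, with probability at least $1-1/n$, every minimizer $\hat\nu$ of $F_n$ over $\PP(\Omega)$ satisfies
\[
F(\hat\nu)-\min_{\nu\in\PP(\Omega)}F(\nu)\ge n^{-p/d-\eta}.
\]
This holds for $\Omega=V$. If $p=1$, it also holds for $\Omega=\BB$.
\end{theorem}

\paragraph{Remark}
The expected excess risk of an empirical minimizer is at most $2U_{d,p}(n)$. So the exponent is optimal whenever $d\ge2p$. The slow rate is specific to empirical minimization. The function $T_p(\cdot,\mu)$ is convex and has bounded subgradients in the supremum norm, so entropic mirror descent has expected excess risk $O(\sqrt{\log|V|/n})$ on $\PP(V)$ \cite{NJLS09,Dvi22}. Applied to a $1/n$-net of $\BB$, it gives $O(\sqrt{d\log n/n})$ for medians.

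\medskip
The proof adds networks that force the setting to be a codeword, and then breaks ties in favor of the worst codeword. We construct these networks first.

\begin{lemma}\label{lem:check}
There are $O(L^h/q)$ tree networks, called \emph{checks}, and a setting $\pi_\sigma$ encoding each $\sigma\in\{0,1\}^I$, with the following properties. Every check is feasible for every $\pi_\sigma$. If every check is feasible for $\pi$, then $\sum_c\pi(R,c)=1$ for all registers $R$. If in addition $R_i$ holds $\sigma_i$ for all $i\in I$, then $\pi=\pi_\sigma$.
\end{lemma}

\begin{proof}
For a leaf $\ell\notin I$, choose one of its $mh$ coordinates that is outside $A$. Lagrange interpolation expresses $f_\sigma(\ell)$ as a fixed linear combination of the values at the $|A|$ leaves obtained by replacing this coordinate with an element of $A$. Those leaves have fewer coordinates outside $A$. Store the partial sums in the registers of $\ell$, with the full sum in $R_\ell$. Let all unused registers hold $0$. This defines $\pi_\sigma$.

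In a suitable order, each register $R$ other than the $R_i$, $i\in I$, is then a fixed function of $k\le2$ distinct earlier registers. Each register occurs in $O(q)$ of these definitions. We impose two kinds of inequalities, called \emph{clauses}. For each register, we require $\sum_c\pi(R,c)\le1$. For each definition and each assignment to its $k+1$ registers that violates it, we require the corresponding $k+1$ values of $\pi$ to sum to at most $k$.

There are $O(Nq^3)$ clauses. Each has at most $q$ switches, and each switch occurs in $O(q^3)$ clauses. Greedy coloring therefore divides the clauses into $O(q^4)$ classes, within each of which no two clauses share a switch. Cut the classes into groups of at most $q^5$ clauses. The number of groups is $O(N/q^2+q^4)=O(L^h/q)$.

Each group gives one check. Number its clauses from $1$, and number the outputs of every module from $0$ to $q^5$. At level $1$, the input node of a switch has a unit arc to output $j$ if the switch is in clause $j$, and to output $0$ if it is in none. At level $k\ge2$, output $j$ of each child has an arc of capacity $qL^k$ to output $j$ of the module. At the root, the outputs have arcs to a private node of demand $N$. The arc from output $0$ has capacity $N$, and the arc for a clause has the right side of that clause as its capacity.

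This network is feasible exactly when its clauses hold and $\pi$ sums to $Lq$ in each level-$1$ module. So every $\pi_\sigma$ passes all checks. Conversely, suppose that $\pi$ passes them. Its total is $N$, so each of the $N$ inequalities $\sum_c\pi(R,c)\le1$ is an equality. If the registers that define $R$ hold values, the clauses force $\pi(R,c)=0$ for every wrong $c$. The last claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Choose $m,h,q$ as in the proof of Theorem~\ref{thm:shatter}. The bound on $|V|$ follows from \eqref{eq:size}. Write $\nu_\sigma=\nu_{\pi_\sigma}$, and let $\nu_\off$ and $\nu_\on$ correspond to the settings $\pi\equiv0$ and $\pi\equiv1$.

Let $P^0$ give probability $1/3$ to each of $\nu_\off$ and $\nu_\on$. It spreads $1/6$ uniformly over the measures $\mu_{\DD_i}$, and $1/6$ uniformly over the measures of the checks. The final population will be a small perturbation of $P^0$.

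Let $\alpha_0,\alpha_1,\alpha_2$ be the empirical frequencies of $\nu_\off$, of $\nu_\on$, and of all the network measures together. Call the sample \emph{good} if all three are below $1/2$ and every check is drawn. There are $O(n/q)$ checks and $q\asymp n^{1/(mh)}$. Hence the sample fails to be good with probability at most $3e^{-n/18}+ne^{-cq}$ for a constant $c>0$. This is below $1/n$ for large $n$.

Fix a good sample. Let $S\subset I$ index the decoders that were drawn, and let $\sigma$ be the indicator of $I\setminus S$. Call a setting \emph{admissible} if every sampled network is feasible for it. The setting $\pi_\sigma$ is admissible.

\emph{Step 1: three lower bounds.} For $X\in\Omega$, vertices $x,x'$ and any item $e$,
\begin{equation}\label{eq:point}
|X-x|^p+|X-x'|^p\ge\Delta\,\mathbf 1\{x\ne x'\},\qquad
|X-x|^p+|X-z_e|^p\ge\rho_e^p+\Delta\,\mathbf 1\{x\notin e\}.
\end{equation}
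For $\Omega=V$, these follow from Lemma~\ref{lem:layout}(c,d) by separating the cases $X=x$ and $X\ne x$. For $p=1$, they follow from the same properties and the triangle inequality. We deduce that every $\nu\in\PP(\Omega)$ and every tree network $\NN$ satisfy
\begin{align}
T_p(\nu,\nu_\off)+T_p(\nu,\nu_\on)&\ge\zeta qN,\label{eq:t1}\\
T_p(\nu,\nu_\off)+T_p(\nu,\mu_\NN)&\ge r_\NN+\zeta N,\label{eq:t2}\\
T_p(\nu,\nu_\on)+T_p(\nu,\mu_\NN)&\ge r_\NN+\zeta(q-1)N.\label{eq:t3}
\end{align}
In each case, glue the two optimal couplings along $X\sim\nu$ and apply \eqref{eq:point}. For \eqref{eq:t1}, the total variation distance between $\nu_\off$ and $\nu_\on$ is $qN/Z$. For the other two, use Lemma~\ref{lem:coupling}(b). The non-drain nodes have deficit $N$ when $\pi\equiv0$, and the drains have deficit $(q-1)N$ when $\pi\equiv1$.

\emph{Step 2: the minimizers are the measures $\nu_\pi$ with $\pi$ admissible.} Let $w_\NN$ be the empirical frequency of $\NN$. The objective $F_n$ is a positive combination of the left sides above. The coefficient of \eqref{eq:t1} is $\frac12-\alpha_2$. For each sampled $\NN$, the coefficients of \eqref{eq:t2} and \eqref{eq:t3} are $(\frac12-\alpha_1)w_\NN/\alpha_2$ and $(\frac12-\alpha_0)w_\NN/\alpha_2$.

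An admissible $\pi$ has total $N$. Moving mass across the switches shows that $T_p(\nu_\pi,\nu_\off)\le\zeta N$ and $T_p(\nu_\pi,\nu_\on)\le\zeta(q-1)N$. Also $T_p(\nu_\pi,\mu_\NN)=r_\NN$ for each sampled $\NN$, by \eqref{eq:transport}. So $\nu_\pi$ attains all the bounds and is a minimizer.

It follows that every minimizer $\nu$ attains all the bounds. Consider the glued coupling $(X,x,x')$ for \eqref{eq:t1}. Equality forces $\Pr(x\ne x')=qN/Z$, and it forces $X=x$ when $x=x'$. When $x\ne x'$, these vertices must be the ends of a switch, with $X$ on the segment between them. Thus $\nu$ consists of $\beta/Z$ and of mass $1/Z$ on each switch segment.

Adding the equalities \eqref{eq:t2} and \eqref{eq:t3} and subtracting \eqref{eq:t1} gives $T_p(\nu,\mu_\NN)=r_\NN$. Every vertex $X$ has $|X-z_e|\ge\rho_e$ for all $e$, and the inequality is strict for an interior point $X$ of a switch segment. Strictness follows from collinearity if $e$ contains an end of that switch, and from Lemma~\ref{lem:layout}(d) otherwise. So $\nu$ has no mass at interior points, and $\nu=\nu_\pi$ for a setting $\pi$. By \eqref{eq:transport} and Gale's theorem, $\pi$ is admissible.

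\emph{Step 3: breaking ties.} For each $i\in I$, consider the half-edge $e$ at the on end of the switch $(R_i,1)$. In every network measure, move the atom $z_e$ a distance $\eps$ toward that end. Call the resulting population $P^\eps$, and its objectives $F^\eps$ and $F_n^\eps$. We claim that all minimizers of $F_n^\eps$ converge to $\nu_\sigma$ as $\eps\downarrow0$.

Let $\Pi$ range over the joint laws of a point $X\in\Omega$ and one labeled atom from each sampled measure, with the prescribed marginals on the atoms. Let $\mathcal C_\eps(\Pi)$ be the empirically weighted sum of the expected costs between $X$ and these atoms. By gluing, a minimizer of $F_n^\eps$ is the law of $X$ under some minimizer $\Pi^\eps$ of $\mathcal C_\eps$. Let $\Pi^*$ be a minimizer of $\mathcal C_0$ with $X\sim\nu_\sigma$. The two optimality conditions give
\begin{equation}\label{eq:perturb}
\frac{\mathcal C_\eps(\Pi^\eps)-\mathcal C_0(\Pi^\eps)}\eps\le\frac{\mathcal C_\eps(\Pi^*)-\mathcal C_0(\Pi^*)}\eps .
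\end{equation}
Any weak limit of $\Pi^\eps$ along a sequence $\eps\downarrow0$ minimizes $\mathcal C_0$. By Step 2, it has $X\sim\nu_\pi$ for an admissible $\pi$, and each item of a network is served only by its own vertices. The difference quotients of the costs are uniformly bounded. They converge uniformly near $V$ to a continuous function, because the moved atoms are not in $V$. We may therefore pass to the limit in \eqref{eq:perturb}.

A moved atom has mass $2C_1/Z$. Its on end has degree one, and the single-vertex item at that end has mass zero. So the atom receives the full mass $(C_1+\pi(R_i,1))/Z$ of the on end, and it receives $(C_1-\pi(R_i,1))/Z$ from its other endpoint. All half-edges have the same half-length $\rho$. Hence the left side of \eqref{eq:perturb} tends to
\[
-\frac{2p\rho^{p-1}\alpha_2}{Z}\sum_{i\in I}\pi(R_i,1),
\]
and the right side tends to the same expression for $\pi_\sigma$. This gives $\sum_i\pi(R_i,1)\ge|I\setminus S|$.

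By Lemmas~\ref{lem:decoder}(c) and~\ref{lem:check}, $R_i$ holds $0$ for each $i\in S$. So $R_i$ holds $1$ for each $i\notin S$, and Lemma~\ref{lem:check} gives $\pi=\pi_\sigma$. The claim follows by compactness.

\emph{Step 4: the excess risk.} Both $\pi_\sigma$ and $\pi_0$ are admissible. By Step 2, the measures $\nu_\sigma$ and $\nu_0$ have equal costs to $\nu_\off$, to $\nu_\on$ and to every check. Their costs to $\mu_{\DD_i}$ are equal for $i\in S$. For $i\notin S$, the cost of $\nu_\sigma$ is larger by at least $\gamma_0$. Since $|S|\le M/2$,
\[
F^0(\nu_\sigma)-F^0(\nu_0)\ge\gamma_0/12 .
\]
The function $F^\eps(\nu)$ is jointly continuous in $\eps$ and $\nu$, and there are finitely many good samples. So one sufficiently small $\eps>0$ gives $F^\eps(\hat\nu)-F^\eps(\nu_0)\ge\gamma_0/13$ for every good sample, each permitted $\Omega$, and every minimizer $\hat\nu$. Take $P=P^\eps$ and apply \eqref{eq:gap}.
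\end{proof}

\section{Related Work}

\paragraph{Rates for Barycenters}
Empirical Wasserstein barycenters are consistent \cite{LL17}, and on the real line they converge at the parametric rate \cite{BGKL18}. The closest work in higher dimension is that of Ahidar-Coutrix, Le Gouic and Paris \cite{ALP20}. They combine covering numbers with a variance inequality and obtain exponents of order $1/d$. Le Gouic, Paris, Rigollet and Stromme \cite{LPRS23} point out this curse of dimensionality and remove it when the transport potentials are sufficiently smooth and strongly convex. Carlier, Delalande and M\'erigot \cite{CDM24} prove the rate $n^{-1/30}$ in $W_2$ for densities bounded above and below on suitably regular supports. These results concern the distance to the population barycenter under structural assumptions, whereas ours concern the objective under none. A different problem arises when each measure is itself observed through samples; see, for example, \cite{LZC26}.

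\paragraph{Coresets and Empirical Transport}
Izzo, Silwal and Zhou \cite{ISZ21} and Braverman et al.\ \cite{BCJ22} bound combinatorial dimensions of Wasserstein distances in terms of the support size, and use these bounds to construct coresets. Corollaries~\ref{cor:weights} and~\ref{cor:fat} concern the dependence on the accuracy when the dimension is fixed and the support size is unrestricted. The exponent $\bar p/d$ also appears in the estimation of one transport cost from $n$ sampled \emph{points} \cite{CRLVP20,HSM24,MNW24}. Our upper bound uses the methods of that literature. Its lower bounds come from discretization error, which is absent here because every sampled measure is observed exactly.

\paragraph{Overfitting in Convex Optimization}
Shalev-Shwartz et al.\ \cite{SSSS10} and Feldman \cite{Fel16} show that empirical minimization can fail on convex problems that stochastic gradient methods solve. The idea of a minimizer that encodes the unseen part of the population comes from these works, as does the use of a small perturbation to select it. They are free to design the convex loss, while ours is a Euclidean transport cost in a fixed dimension.

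\paragraph{Techniques}
Decoding a polynomial along lines goes back to Beaver and Feigenbaum \cite{BF90}; see \cite{Yek12} for a survey. Lemma~\ref{lem:layout}(d) is a quantitative form of the empty-ball property of Gabriel graphs \cite{GS69}, and recursive layouts are standard in circuit design \cite{Lei80}. Inequalities \eqref{eq:t1}--\eqref{eq:t3} bound the sum of two costs from a common measure. Zhao and Gordon \cite{ZG22} use a bound of this kind for barycenters in total variation.

\section{Discussion and Conclusion}

We determined the worst-case exponent of uniform convergence for Wasserstein barycenter objectives on the Euclidean ball, for all $d$ and $p$. We also showed that selecting and weighting the data cannot remove its dependence on $d$, and that it is the exact exponent of the excess risk for empirical medians and fixed-support barycenters. Dimension-free guarantees for these estimators therefore require assumptions on the population or some form of regularization.

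Two questions remain. Our bounds match only up to a factor $n^{o(1)}$. In addition, Theorem~\ref{thm:erm} does not cover unrestricted supports when $p>1$, because \eqref{eq:point} fails at points between the vertices. For the exact free-support quadratic barycenter with $d\ge4$, Theorem~\ref{thm:main} bounds the expected excess risk by $n^{-2/d+o(1)}$ and shows that uniform convergence over all candidate measures cannot give a better exponent. We do not know whether that estimator converges faster.

\end{document}
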